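# Stable Reconstruction of Finite Unions of Subspaces via ℓ¹-Minimization in Operator-Adapted Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recovery results for ℓ¹-analysis minimization usually fix a frame and impose conditions on the forward operator. We fix the operator and a finite union of finite dimensional subspaces, and ask what a suitable redundant frame can achieve. We prove that injectivity of the operator on the union is enough: there is a Parseval frame, depending on both, in which ℓ¹-analysis minimization is exact and satisfies linear error estimates. For operators with orthonormal rows, the worst-case error is within a factor $2+\varepsilon$ of the best achievable by any method. For general bounded operators, the factor is $4+\varepsilon$ after a spectral cutoff. In particular, $2s$ generic measurements suffice for all $s$-sparse vectors in $\mathbb R^n$. We also determine the redundancy this requires for Gaussian matrices, when $s\ge n^\gamma$ for a fixed $\gamma>0$ and both $s$ and $n/s$ are large. From $2s$ measurements up to a small multiple of $s\log(n/s)$, the smallest frame recovering all $s$-sparse vectors has $(n/s)^{\Theta(s)}$ elements with high probability.**

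***Index Terms*—Analysis prior, redundant frames, ℓ¹-minimization, unions of subspaces, stable recovery, inverse problems, lower bounds.**

## I. Introduction

A basic task in signal processing is to estimate a signal $u_\star\in\mathcal U$ from data $v_\delta\in\mathcal V$ satisfying

$$\|\mathbf Ku_\star-v_\delta\|\le\delta .\tag{I.1}$$

The operator $\mathbf K$ is linear and bounded, and $\mathcal U,\mathcal V$ are real separable Hilbert spaces. Since $\mathbf K$ may have a large kernel and a non-closed range, the task requires both prior information on $u_\star$ and a method that can exploit it. This paper asks how much is lost when the method has to be ℓ¹-minimization in a frame.

### A. ℓ¹-Analysis Regularization

Given a frame $\mathcal D=(\phi_\omega)_{\omega\in\Omega}$ of $\mathcal U$, put $\mathrm R(u):=\sum_\omega|\langle\phi_\omega,u\rangle|$. We consider the two programs

$$\text{minimize }\ \mathrm R(u)\quad\text{such that }\ \|\mathbf Ku-v_\delta\|\le\delta,\tag{I.2}$$

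$$\text{minimize }\ \|\mathbf Ku-v_\delta\|^2+\alpha\,\mathrm R(u).\tag{I.3}$$

Haltmeier [1], extending the orthonormal case [2], showed that their minimizers $u_\delta$ and $u_{\alpha,\delta}$, with $\alpha=C\delta$, satisfy

$$\|u_\delta-u_\star\|\le c_1\delta,\qquad\|u_{\alpha,\delta}-u_\star\|\le c_2\delta .\tag{I.4}$$

His hypotheses are sparsity of the frame coefficients of $u_\star$, a source condition, and restricted injectivity. His motivation was the observed advantage of redundant frames over bases, in problems where $\mathbf K$ is dictated by the application and lacks the restricted isometry property.

In such problems the frame is the one ingredient that can be chosen freely. It is therefore natural to ask how large the advantage of redundancy can be, and how much redundancy it takes.

### B. The Ideal Benchmark

We model prior information by $u_\star\in\Sigma$, where $\Sigma=V_1\cup\dots\cup V_k\neq\{0\}$ is a union of finite dimensional subspaces. An example is the set $\Sigma_s$ of $s$-sparse vectors in $\mathbb R^n$. Define

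$$L:=\sup\left\{\frac{\|u-u'\|}{\|\mathbf Ku-\mathbf Ku'\|}: u,u'\in\Sigma,\ u\ne u'\right\}.\tag{I.5}$$

This number is finite exactly when $\mathbf K$ is injective on $\Sigma$. No method has a worst-case error below $L\delta$ on $\Sigma$. Indeed, scale an extremal pair to data distance $2\delta$, and take the midpoint of its data as $v_\delta$. Exhaustive search through $\Sigma$ achieves the error $2L\delta$; see [3], [4] for the theory of such ideal decoders.

Ordinary ℓ¹-minimization falls short of this benchmark. A generic matrix with $2s$ rows is injective on $\Sigma_s$. In the standard basis, however, ℓ¹-recovery of $\Sigma_s$ requires of the order of $s\log(n/s)$ rows, whatever the matrix [5].

### C. Main Results

Redundant frames close this gap. For $\mathbf K$ and $\Sigma$ as above we prove the following.

1) A frame that recovers all of $\Sigma$ exactly, and with uniform constants in (I.4), exists if and only if $\mathbf K$ is injective on $\Sigma$. It can be taken to be a Parseval frame in which all elements of $\Sigma$ are sparse (Theorem III.3).
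2) If $\mathbf K$ is isometric on $\operatorname{Ker}(\mathbf K)^\perp$, one can achieve $c_1=(2+\varepsilon)L$. For arbitrary $\mathbf K$, one can achieve $c_1=(4+\varepsilon)L$ after a spectral cutoff of operator and data (Corollary III.4).
3) For an $m\times n$ matrix that is injective on $\Sigma$, a frame with at most $2k^2mn$ elements gives exact and stable recovery (Theorem IV.1).
4) Let $\mathbf K$ be Gaussian, let $\Delta=\min\{s,n/s\}$ be large, and let $m\le cs\log\Delta$ for a small absolute constant $c$. With high probability, every frame that recovers $\Sigma_s$ has at least $\Delta^{cs}$ elements, even if it is designed with knowledge of $\mathbf K$ (Theorem IV.2).

All our frames depend on $\mathbf K$ and $\Sigma$. Their elements are not normalized and may be repeated. We do not bound the size of the frames in 1) and 2), and we claim neither tightness nor a near-optimal constant in 3).

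### D. Relations to Prior Work

For a given frame, sufficient conditions for stable recovery appear in [1], [6], [7], and Gaussian sampling rates in [8]. In finite dimensions, necessary and sufficient conditions are known for ℓ¹-analysis penalties [9] and for general convex penalties [10]. These results test a given penalty. They do not say when a successful frame exists.

Traonmilin, Gribonval and Vaiter [11] optimize over convex penalties using criteria that do not depend on the operator. For sparse vectors and criteria based on restricted isometries, they find the ℓ¹-norm to be optimal. If arbitrary operator-dependent convex penalties are allowed, exact recovery is easy: one takes the gauge of the convex hull of $\{u\in\Sigma:\|\mathbf Ku\|=1\}$. The difficulties addressed here are the ℓ¹-analysis form and the stability constant.

Unser and Ducotterd [12] show that ℓ¹-synthesis and ℓ^∞-analysis norms approximate every norm. This fails for ℓ¹-analysis norms in dimension three and higher, because their dual balls are zonotopes [13]. Corollary III.5 shows that their noise-free solution maps are nevertheless universal. The closest predecessor of our lower bound is [5], which covers all matrices but only the standard basis. We know of no earlier bound of this kind for arbitrary operator-dependent frames.

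Our construction makes the minimizer imitate Shepard's inverse distance interpolation [14], with added correction terms. The lower bound borrows random restrictions from circuit complexity [15] and Wick exponentials from Gaussian analysis [16].

## II. Notation and Preliminaries

We write $\mathbf P_W$ for the orthogonal projector onto a closed subspace $W$, and $\mathbf P_0$ for the one onto $\operatorname{Ker}(\mathbf K)$. The letters $X,Y,Z$ denote finite dimensional Euclidean spaces.

### A. Frames and Recovery

A frame is an at most countable family for which $\sum_\omega\langle\phi_\omega,u\rangle^2$ lies between two positive multiples of $\|u\|^2$. It is *Parseval* if this sum equals $\|u\|^2$. A signal is $\mathcal D$-*sparse* if only finitely many of its frame coefficients are nonzero. The functional $\mathrm R$ is coercive and weakly lower semicontinuous, so (I.2) and (I.3) have minimizers whenever $\mathrm R(u_\star)<\infty$.

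**Definition II.1.** A frame recovers $\Sigma$ *exactly* if each $u_\star\in\Sigma$ is the unique minimizer of $\mathrm R$ on $u_\star+\operatorname{Ker}(\mathbf K)$. It recovers $\Sigma$ *stably* if, for each $C>0$, there are $c_1,c_2$ such that (I.4) holds for all $u_\star\in\Sigma$, all $\delta>0$, all data satisfying (I.1), and all minimizers.

Call $u$ *minimal* if $\mathrm R(u)<\infty$ and $u$ minimizes $\mathrm R$ on $u+\operatorname{Ker}(\mathbf K)$. Minimizers of (I.2) and (I.3) are minimal. The following argument is standard.

**Lemma II.2.** *Suppose that $\mathrm R$ is finite on $\Sigma$, and that there are $\beta,\beta'>0$ with*

$$\|u-u_\star\|\le\beta\big(\mathrm R(u)-\mathrm R(u_\star)\big)+\beta'\|\mathbf K(u-u_\star)\|\tag{II.1}$$

*for all $u_\star\in\Sigma$ and all minimal $u$. Then $\mathcal D$ recovers $\Sigma$ exactly and stably.*

*Proof:* For a minimizer of (I.2), including the case $\delta=0$, the right-hand side is at most $2\beta'\delta$. For a minimizer of (I.3) with residual norm $r$, it is at most

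$$\beta\frac{\delta^2-r^2}\alpha+\beta'(r+\delta)\le\frac{\beta\delta^2}\alpha+\beta'\delta+\frac{\alpha\beta'^2}{4\beta}.$$

Now insert $\alpha=C\delta$. ∎

### B. ℓ¹-Seminorms

An *ℓ¹-seminorm* is a finite sum of absolute values of linear functionals. Every Euclidean norm is a locally uniform limit of ℓ¹-seminorms, because $\|x\|$ is a constant multiple of the average of $|\langle b,x\rangle|$ over unit vectors $b$.

**Lemma II.3.** *Let $\mathrm N$ be an ℓ¹-seminorm on $Y\times Z$.*

1) *There is $\eta_0>0$ such that, for every $y$ and every convex $\eta_0$-Lipschitz function $\psi$ on $Z$, each minimizer of $\mathrm N(y,\cdot)+\psi$ minimizes $\mathrm N(y,\cdot)$.*
2) *If $z$ minimizes $\mathrm N(y,\cdot)$ and $e\in Y$, there is $z'$ such that $z+tz'$ minimizes $\mathrm N(y+te,\cdot)$ for all small $t\ge0$.*

*Proof:* Only finitely many compact sets occur as the subdifferential $\partial_z\mathrm N(y,z)$. For Item 1, take $\eta_0$ below all their nonzero distances from the origin.

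The minimum of $\mathrm N(y,\cdot)$ is attained and is a polyhedral convex function of $y$ [17, Cor. 19.3.1]. It is thus affine on some segment $[y,y+t_0e]$ with $t_0>0$. Let $z_0$ be a minimizer at $y+t_0e$. By convexity, the segment from $(y,z)$ to $(y+t_0e,z_0)$ consists of minimizers. ∎

## III. Operator-Adapted Frames

### A. Prescribing Subgradients

Although ℓ¹-seminorms form a restricted class, their partial subgradients can be tilted by an arbitrary continuous odd function.

**Lemma III.1.** *Let $g\colon X\setminus\{0\}\to Z$ be continuous with $g(tx)=\operatorname{sign}(t)g(x)$ for $t\neq0$, and let $M,\eta>0$. There is an ℓ¹-seminorm $\mathrm N$ on $X\times Z$ such that*

$$\Big\|\zeta-\frac w{\|x\|}+g(x)\Big\|\le\eta\tag{III.1}$$

*whenever $x\ne0$, $\|w\|\le M\|x\|$ and $\zeta\in\partial_w\mathrm N(x,w)$.*

*Proof:* By homogeneity it suffices to consider the compact set $\|x\|=1$, $\|w\|\le M$.

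Suppose that a signed measure on the unit sphere annihilates all functions

$$x\mapsto\frac{\langle b,x\rangle}{(\|x\|^2+t\langle b,x\rangle^2)^{1/2}},\qquad b\in X,\ t\ge0 .$$

Expanding in $t$ shows that it annihilates all odd powers of linear functionals. It then annihilates all odd polynomials, and hence all odd continuous functions. By the Hahn–Banach theorem, there are therefore finitely many linear maps $\mathbf A_j\colon X\to Z$ and Euclidean norms $\|\cdot\|_{(j)}$ with

$$\Big\|g(x)-\sum_j\frac{\mathbf A_jx}{\|x\|_{(j)}}\Big\|\le\frac\eta4 .$$

For $\kappa,T>0$ define

$$\mathrm N_0(x,w):=T\sqrt{T^2\|x\|^2+\|w\|^2}+\kappa T\sum_j\sqrt{T^2\|x\|_{(j)}^2+\|w-\mathbf A_jx/\kappa\|^2}.$$

As $T\to\infty$, its gradient in $w$ converges uniformly on the compact set to

$$\frac w{\|x\|}+\sum_j\frac{\kappa w-\mathbf A_jx}{\|x\|_{(j)}} .$$

Choose first $\kappa$ small and then $T$ large, so that $\mathrm N_0$ satisfies (III.1) with $\eta/2$.

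As a sum of Euclidean norms, $\mathrm N_0$ is a locally uniform limit of ℓ¹-seminorms $\mathrm N_i$. If $(x_i,w_i)\to(x,w)$ in the compact set and $\zeta_i\in\partial_w\mathrm N_i(x_i,w_i)$, then $\zeta_i\to\nabla_w\mathrm N_0(x,w)$ by [17, Thm. 24.5]. By compactness, $\mathrm N_i$ satisfies (III.1) for large $i$. ∎

### B. Main Error Estimates

**Assumption III.2.**

1) *$\mathbf K\colon\mathcal U\to\mathcal V$ is linear and bounded.*
2) *$\Sigma\ne\{0\}$ is a union of finite dimensional subspaces $V_1,\dots,V_k$ of $\mathcal U$.*
3) *$\mathbf K$ is injective on the set $\Sigma$.*

Item 3 is necessary for exact recovery by any method.

**Theorem III.3.** *Let Assumption III.2 hold, let $L$ be given by (I.5), and let $\varepsilon>0$. There is a Parseval frame $\mathcal D$ of $\mathcal U$, finite if $\dim\mathcal U<\infty$, with the following properties.*

1) *All elements of $\Sigma$ are $\mathcal D$-sparse, and $\mathcal D$ recovers $\Sigma$ exactly and stably.*
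2) *If $\|\mathbf Ku\|\ge t\|u\|$ on $\operatorname{Ker}(\mathbf K)^\perp$ for some $t>0$, then (I.4) holds with $c_1=(2+\varepsilon)(L^2+t^{-2})^{1/2}$.*
3) *If $\mathbf K$ is isometric on $\operatorname{Ker}(\mathbf K)^\perp$, then (I.4) holds with $c_1=(2+\varepsilon)L$.*

The proof is given in Subsection III-C. As an example, let $\mathbf K$ be the ideal low-pass filter on $\mathbb R^n$ that keeps the frequencies $-s,\dots,s$, where $2s<n$. By the Vandermonde determinant it is injective on $\Sigma_s$. Item 3 thus applies to all trains of $s$ spikes, with arbitrary signs and no separation condition. Here $L$ can be large, but that affects every method.

**Corollary III.4.** *Let Assumption III.2 hold and let $\varepsilon>0$. Let $\mathbf Q$ be the spectral projector of $\mathbf K\mathbf K^T$ for the interval $[1/(2L^2),\infty)$. There is a Parseval frame for which (I.2), applied to $\mathbf Q\mathbf K$ and $\mathbf Qv_\delta$, has error at most $(4+\varepsilon)L\delta$ on $\Sigma$.*

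*Proof:* Put $t=1/(\sqrt2L)$. Since $\|(\mathbf I-\mathbf Q)\mathbf K\|\le t$, every $h\in\Sigma-\Sigma$ satisfies

$$\|\mathbf Q\mathbf Kh\|^2\ge(L^{-2}-t^2)\|h\|^2=t^2\|h\|^2 .$$

Moreover, $\mathbf Q\mathbf K$ is bounded below by $t$ on the orthogonal complement of its kernel, and $\mathbf Q$ does not increase the noise. Apply Item 2 of Theorem III.3 to $\mathbf Q\mathbf K$, with $\varepsilon/2$. ∎

The construction also gives a universal approximation result, proved at the end of this section.

**Corollary III.5.** *Let $\mathbf K\in\mathbb R^{m\times n}$, and let $\mathbf F\colon\mathbb R^m\to\mathbb R^n$ be continuous with $\mathbf K\mathbf F(v)=v$ and $\mathbf F(tv)=t\mathbf F(v)$ for all $v$ and all real $t$. For each $\varepsilon>0$ there is a finite Parseval frame such that, for all $v$, every minimizer of $\mathrm R$ subject to $\mathbf Ku=v$ satisfies $\|u-\mathbf F(v)\|\le\varepsilon\|v\|$.*

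### C. Proof of Theorem III.3

We first solve a finite dimensional interpolation problem. In it, $y$ stands for the data and $z$ for the kernel component of the signal.

Let $\mathcal A$ be a finite family of proper subspaces of $Y$ that contains $\{0\}$ and is closed under intersection. The letters $W,W'$ denote members of $\mathcal A$, and $\supset$ allows equality. Let $A$ be the union of the members. Let $f\colon A\to Z$ be $L_0$-Lipschitz and linear on each member. We write

$$d_W:=\operatorname{dist}(\cdot,W),\qquad f_W:=f\circ\mathbf P_W,\qquad A_W:=\bigcup_{W'\supset W}W' .$$

For $x\in A_W$, let $W\vee x$ be the smallest member containing $W$ and $x$.

**Lemma III.6.** *For each $L'>L_0$ there are continuous maps $F_W\colon Y\to Z$, $W\in\mathcal A$, such that*

(a) *$F_W(ty+w)=tF_W(y)+f(w)$ for $t\in\mathbb R$, $y\in Y$, $w\in W$;*

(b) *$\|F_W(y)-f(y')\|\le L'\|y-y'\|$ for $y\in Y$, $y'\in A_W$;*

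(c) *$F_W=F_{W\vee x}$ in a neighborhood of each $x\in A_W\setminus W$.*

*Proof:* We use downward induction, so assume that the maps exist for all members strictly containing $W$. By Kirszbraun's theorem, $f$ has an $L_0$-Lipschitz extension $G\colon Y\to Z$. Let $\mathbb S$ be the unit sphere of $W^\perp$. For $x\in\mathbb S$, put $G_x:=F_{W\vee x}$ if $x\in A_W$, and $G_x:=G$ otherwise.

Choose $r_x>0$ smaller than the distance from $x$ to every $W'\supset W$ with $x\notin W'$. Set

$$O_x:=\{y\in\mathbb S:2L'\|y-x\|<(L'-L_0)r_x\}.$$

This set meets none of those $W'$.

We claim that $G_x$ satisfies the inequality in (b) for $y\in O_x$ and $y'\in A_W$. This is clear if $G_x=G$. If $G_x=F_{W\vee x}$ and $y'\in A_{W\vee x}$, it is the induction hypothesis. In the remaining case $\|x-y'\|\ge r_x$, and therefore

$$\|G_x(y)-f(y')\|\le L'\|y-x\|+L_0\|x-y'\|\le L'\|y-y'\| .$$

Take a finite continuous partition of unity $(\chi_x)$ on $\mathbb S$ with $\operatorname{supp}\chi_x\subset O_x$, and put $H:=\sum_x\chi_xG_x$. By convexity, $H$ satisfies (b) on $\mathbb S$.

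Let $x'\in\mathbb S\cap A_W$ lie in $\operatorname{supp}\chi_x$. Then $O_x$ meets $W\vee x'$, so $x\in W\vee x'$. It follows that $G_x=F_{W\vee x}$ and $(W\vee x)\vee x'=W\vee x'$. Either $W\vee x=W\vee x'$, or (c) applies to $W\vee x$ at $x'$. In both cases $G_x=F_{W\vee x'}$ near $x'$. Hence $H$ satisfies (c) on $\mathbb S$.

Since $f$ and the maps already constructed are odd, both properties persist when $H(y)$ is replaced by $(H(y)-H(-y))/2$. After this replacement, define

$$F_W(ty+w):=tH(y)+f(w)\qquad(t\ge0,\ y\in\mathbb S,\ w\in W).$$

This map is continuous and satisfies (a). Properties (b) and (c) extend from $\mathbb S$, because $f$ on $A_W$ and the maps $F_{W\vee x}$ transform in the same way under scaling and translation by $W$. ∎

The next lemma supplies the correction terms. Property (c) is what makes them continuous.

**Lemma III.7.** *There are continuous maps $g_W\colon Y\setminus W\to Z$, with $g_W(ty+w)=\operatorname{sign}(t)g_W(y)$ for $t\ne0$ and $w\in W$, such that for all $W$ and all $y\notin A_W$,*

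$$\sum_{W'\supset W}\left[\frac{F_W(y)-f_{W'}(y)}{d_{W'}(y)}-g_{W'}(y)\right]=0 .\tag{III.2}$$

*Proof:* By downward induction, (III.2) defines a continuous map $g_W$ on the dense open set $Y\setminus A_W$. It has the stated symmetry by (a).

Let $x\in A_W\setminus W$. Near $x$, the terms with $W'\supset W\vee x$ sum to zero, by (c) and the identity (III.2) for $W\vee x$. The other members $W'\supset W$ do not contain $x$. So, near $x$ and off $A_W$, the map $g_W$ agrees with a function that is continuous on a full neighborhood of $x$. It therefore extends continuously to $Y\setminus W$. ∎

**Lemma III.8.** *For each $L_1>L_0$ there is an ℓ¹-seminorm $\mathrm N$ on $Y\times Z$ such that, for all $y\in Y$, every minimizer $z$ of $\mathrm N(y,\cdot)$ satisfies*

$$\|z-f(y')\|\le L_1\|y-y'\|\qquad\text{for all }y'\in A .\tag{III.3}$$

*Proof:* Choose $\theta\in(0,1/2]$ with $L':=L_1-2\theta>L_0$. Apply the last two lemmas, and write $F:=F_{\{0\}}$ and $d:=\min_Wd_W$. Let $\mathrm N_W$ be given by Lemma III.1 for $X=W^\perp$, $g=g_W$, $M=L'+1$ and $\eta=\theta/|\mathcal A|$. Define

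$$\mathrm N(y,z):=\sum_W\mathrm N_W\big(y-\mathbf P_Wy,\ z-f_W(y)\big).$$

Let $y\notin A$ and $\|z-F(y)\|=2\theta d(y)$. Property (b) with $y'=\mathbf P_Wy$ gives $\|z-f_W(y)\|\le Md_W(y)$ for every $W$. By (III.1) and (III.2), every $\zeta\in\partial_z\mathrm N(y,z)$ lies within $\theta$ of

$$\sum_W\left[\frac{z-f_W(y)}{d_W(y)}-g_W(y)\right]=(z-F(y))\sum_W\frac1{d_W(y)} .$$

This vector has norm at least $2\theta$, so $\langle\zeta,z-F(y)\rangle>0$. By convexity, $\mathrm N(y,\cdot)$ increases strictly beyond $z$ along the ray from $F(y)$ through $z$. Hence every minimizer $z$ satisfies

$$\|z-F(y)\|\le2\theta d(y).\tag{III.4}$$

Together with (b), this proves (III.3) for $y\notin A$.

For $y\in A$, pick $e\notin A$. Then $y+te\notin A$ for small $t>0$, and (III.3) follows from Item 2 of Lemma II.3 by letting $t\to0$. ∎

The lemma remains true if $Y$ itself is allowed as a member of $\mathcal A$. In that case $f$ is linear, and one takes $\mathrm N(y,z)=\|z-f(y)\|_1$ in any coordinates.

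*Construction of the frame.* Let $E:=\operatorname{Span}\Sigma$, $Y:=\mathbf KE$ and $Z:=\mathbf P_0E$. Let $\mathcal A$ consist of $\{0\}$, the spaces $\mathbf KV_i$, and their intersections. By injectivity,

$$f(\mathbf Ku):=\mathbf P_0u\qquad(u\in\Sigma)\tag{III.5}$$

is well defined. Its best Lipschitz constant $L_0$ is at most $L$. Take $\mathrm N$ from Lemma III.8 with $L_1=L_0+\varepsilon L/2$, and put

$$\mathrm R_1(u):=\mathrm N(\mathbf P_Y\mathbf Ku,\mathbf P_Zu).$$

The space $\mathcal H_1:=(\mathbf I-\mathbf P_0)E+\mathbf K^TY$ is finite dimensional and orthogonal to $\operatorname{Ker}(\mathbf K)$. The space $\mathcal H:=\mathcal H_1\oplus Z$ contains $\Sigma$. We have $\mathrm R_1=\sum_i|\langle a_i,\cdot\rangle|$ with finitely many $a_i\in\mathcal H$. After scaling $\mathrm N$, we may assume that $\mathbf S:=\sum_ia_ia_i^T\le\mathbf I$ on $\mathcal H$.

Let $(e_i)$ be an orthonormal basis of $\mathcal H^\perp$ whose elements each lie in $\operatorname{Ker}(\mathbf K)$ or in $\operatorname{Ker}(\mathbf K)^\perp$. Put $\mathrm R_2:=\sum_i|\langle e_i,\cdot\rangle|$.

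For a large integer $J$, take $J$ copies of each $a_i/J$ and of each $e_i/J$. Add the images of an orthonormal basis of $\mathcal H$ under $J^{-1/2}(\mathbf I-\mathbf S)^{1/2}$. This family has frame operator $\mathbf I/J$, so multiplying it by $\sqrt J$ gives a Parseval frame $\mathcal D$. Its penalty is

$$\mathrm R=\sqrt J\,(\mathrm R_1+\mathrm R_2+\mathrm R_3).$$

Here $\mathrm R_3$ is a seminorm that depends only on $\mathbf P_{\mathcal H}u$ and has Lipschitz constant at most $\eta_J:=\dim\mathcal H/\sqrt J$. All elements of $\Sigma$ are $\mathcal D$-sparse.

Let $u$ be minimal, let $u_\star\in\Sigma$, and put $h:=u-u_\star$. The component of $u$ in $\operatorname{Ker}(\mathbf K)\cap Z^\perp$ vanishes, since otherwise removing it would lower $\mathrm R_2$ without changing $\mathrm R_1$ or $\mathrm R_3$. For large $J$, Item 1 of Lemma II.3 shows that $\mathbf P_Zu$ minimizes $\mathrm N(\mathbf P_Y\mathbf Ku,\cdot)$. So (III.3) with $y'=\mathbf Ku_\star$ yields

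$$\mathbf P_0h\in Z,\qquad\|\mathbf P_0h\|\le L_1\|\mathbf Kh\| .\tag{III.6}$$

*Proof of Item 1.* Write $h=\mathbf P_0h+h_1+h_2$ with $h_1\in\mathcal H_1$ and $h_2\in\mathcal H^\perp$. The operator $\mathbf K$ is bounded below on $\mathcal H_1$, and $\mathbf Kh_1=\mathbf Kh-\mathbf Kh_2$. Together with (III.6), this gives a constant $B$, independent of $J$, $u$ and $u_\star$, such that

$$\|\mathbf P_{\mathcal H}h\|\le B(\|\mathbf Kh\|+\|h_2\|),\qquad\mathrm R_1(h)\le B\|\mathbf Kh\| .$$

Further, $\mathrm R_2(u)\ge\|h_2\|$ and $\mathrm R_2(u_\star)=0$. Taking $J$ so large that also $B\eta_J\le1/2$, we obtain

$$J^{-1/2}\big(\mathrm R(u)-\mathrm R(u_\star)\big)\ge\tfrac12\|h_2\|-(B+\tfrac12)\|\mathbf Kh\| .$$

Since $\|h\|\le B\|\mathbf Kh\|+(B+1)\|h_2\|$, inequality (II.1) follows. Lemma II.2 completes the proof.

*Proof of Items 2 and 3.* For a minimizer of (I.2) we have $\|\mathbf Kh\|\le2\delta$. Hence (III.6) gives

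$$\|h\|\le2\delta\,(t^{-2}+L_1^2)^{1/2}\le\big(2(t^{-2}+L_0^2)^{1/2}+\varepsilon L\big)\delta .$$

Item 2 follows from $L_0\le L$. In Item 3 we have $t=1$ and $L^2=1+L_0^2$. ∎

*Proof of Corollary III.5:* Take $Y=\mathbb R^m$, $Z=\operatorname{Ker}(\mathbf K)$, $\mathcal A=\{\{0\}\}$ and $F=\mathbf P_0\mathbf F$, with $g_{\{0\}}(y)=F(y)/\|y\|$. Property (b) holds for some $L'$, and (III.2) holds by definition. The proof of Lemma III.8 thus gives (III.4), with $d(y)=\|y\|$ and $2\theta\le\varepsilon$. Complete to a Parseval frame as above, with $\mathcal H=\mathbb R^n$. Finally, $u-\mathbf F(v)=\mathbf P_0u-F(v)$ whenever $\mathbf Ku=v$. ∎

## IV. The Required Redundancy

### A. Main Size Estimates

From now on $\mathcal U=\mathbb R^n$ and $\mathcal V=\mathbb R^m$. A *Gaussian* matrix has independent standard normal entries.

**Theorem IV.1.** *Under Assumption III.2, some frame with at most $2k^2mn$ elements recovers $\Sigma$ exactly and stably.*

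**Theorem IV.2.** *There are absolute constants $c\in(0,1)$ and $\Delta_0\ge2$ with the following property. Let $\Delta:=\min\{s,n/s\}\ge\Delta_0$, and let $\mathbf K$ be Gaussian with $m\le cs\log\Delta$. With probability at least $1-1/s$, every frame that recovers $\Sigma_s$ exactly has at least $\Delta^{cs}$ elements.*

**Corollary IV.3.** *Let $\gamma\in(0,1)$, $s\ge n^\gamma$ and $\Delta\ge\Delta_0$. Let $\mathbf K$ be Gaussian with $2s\le m\le c\gamma s\log(n/s)$. With probability at least $1-1/s$, the least size $p$ of a frame recovering $\Sigma_s$ exactly satisfies*

$$(n/s)^{c\gamma s}\le p\le2(en/s)^{4s}.$$

*Proof:* The lower bound follows from $\Delta\ge(n/s)^\gamma$. Almost surely $\mathbf K$ is injective on $\Sigma_s$. The upper bound then follows from $m\le n\le k=\binom ns\le(en/s)^s$. ∎

Once $m$ exceeds a large multiple of $s\log(en/s)$, the standard basis succeeds with high probability [18, Ch. 9], so that $p=n$. In the regime of the corollary, reducing $m$ by a sufficiently large constant factor therefore raises $p$ from $n$ to a fixed power of the number of supports.

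### B. Proof of Theorem IV.1

Write $y=\mathbf Ku$ and $z=\mathbf P_0u$, and fix orthonormal coordinates on $\operatorname{Ker}(\mathbf K)$. Let $f$ be as in (III.5). Put $Y_i=\mathbf KV_i$, $f_i=f\circ\mathbf P_{Y_i}$ and $d_i=\operatorname{dist}(\cdot,Y_i)$.

Choose vectors $b_{i,1},\dots,b_{i,km}\in Y_i^\perp$, any $m$ of which span $Y_i^\perp$. There is $\kappa>0$ such that, for every $y$ and $i$, the inequality $|\langle b_{i,l},y\rangle|\ge\kappa d_i(y)$ fails for at most $m-1$ indices $l$. For $T>L/\kappa$ define

$$\mathrm R(u):=\|y\|_1+\sum_{i,l,j}\max\big\{T|\langle b_{i,l},y\rangle|,\ |z_j-f_i(y)_j|\big\}.$$

Since $2\max\{|a|,|b|\}=|a+b|+|a-b|$, this norm is the penalty of a frame with at most $m+2k^2m(n-1)\le2k^2mn$ elements.

Let $u_\star\in\Sigma$, so that $z=f(y)$ and $\|z-f_i(y)\|\le Ld_i(y)$. Perturb $u_\star$ by a small $h\in\operatorname{Ker}(\mathbf K)$, and fix $i$ and $j$.

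- If $y\in Y_i$, each of the $km$ terms increases by $|h_j|$. This case occurs for at least one $i$.
- If $y\notin Y_i$, at most $m-1$ terms change, each by at most $|h_j|$.

Consequently,

$$\mathrm R(u_\star+h)-\mathrm R(u_\star)\ge\big(km-(k-1)(m-1)\big)\sum_j|h_j|\ge\|h\| .$$

So the directional derivative $\mathrm R'(u_\star;\cdot)$ is positive on $\operatorname{Ker}(\mathbf K)\setminus\{0\}$. Only finitely many directional derivatives occur. By compactness there are $B,\eta>0$, independent of $u_\star$, with $\mathrm R'(u_\star;h)+B\|\mathbf Kh\|\ge\eta\|h\|$ for all $h$. Convexity gives (II.1), and Lemma II.2 applies. ∎

### C. Proof of Theorem IV.2

We first reduce a small frame to those of its elements that have many zero entries. We then construct a random sparse vector $x$ and a competitor $x'$ with the same data, such that each of these elements is smaller on $x'$ in expectation.

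Put $q:=\lfloor\Delta^{1/320}\rfloor$ and $D:=q^{16}$. All estimates below are for sufficiently large $q$, which fixes $\Delta_0$. Exact recovery persists when $\mathbf K$ and the frame elements are restricted to the first $Ds$ coordinates. We may therefore assume $n=Ds\ge D^{21}$. For small $c$ we have $m\le s\log q/256$. Set

$$\rho:=\frac1{4D},\qquad\mu:=\frac{\rho\log q}{32},$$

so that $2m/n\le\mu\le q^{-15}$. Let $\mathbf P=(P_{ij})$ be the orthogonal projector onto the row space of $\mathbf K$. The concentration and covering bounds used below can be found in [18], [19].

**Lemma IV.4.** *With probability at least $1-1/s$ the following hold.*

1) *$P_{jj}\le\mu$, and $|P_{ij}|\le n^{-2/5}\le D^{-8}$ for $i\ne j$.*
2) *$\|\mathbf Pa\|\le(1-q^{-4})\|a\|$ for every $a$ with at least $n/q$ zero entries.*

*Proof:* For a fixed unit vector $v$, the variable $\|\mathbf Pv\|^2$ is distributed as the sum of $m$ squared coordinates of a uniform unit vector. By concentration on the sphere, it lies within $n^{-2/5}$ of $m/n$, except with probability $2\exp(-c'n^{1/5})$, where $c'>0$ is absolute. Apply this to the coordinate vectors and their normalized pairwise sums and differences. Polarization gives Item 1.

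For a fixed unit vector $\xi\in\mathbb R^m$, the entries of $\mathbf K^T\xi$ are independent standard normals. By Chernoff's bound, at most $n/(2q)$ of them have modulus below $1/(4q)$, except with probability $e^{-n/(12q)}$. In that case

$$\|(\mathbf K^T\xi)_I\|\ge\frac{\sqrt n}{6q^{3/2}}\qquad\text{for all index sets $I$ with }|I|\ge n/q .$$

Take a union bound over a $1/(36q^{3/2})$-net of the unit sphere, of size at most $(108q^{3/2})^m\le e^{n/(24q)}$. Also, $\|\mathbf K\|\le3\sqrt n$ except with probability $e^{-n/2}$. It follows that $\|b_I\|\ge\|b\|/(36q^{3/2})$ for all $b$ in the row space and all such $I$. If $a_I=0$, then

$$\|\mathbf Pa\|^2=\langle a,\mathbf Pa\rangle\le\|a\|\,\|\mathbf Pa\|\,(1-36^{-2}q^{-3})^{1/2},$$

which gives Item 2. The exceptional probabilities sum to less than $1/s$. ∎

We now fix a matrix $\mathbf K$ with these two properties.

**Lemma IV.5.** *Suppose that a frame with fewer than $q^{\lfloor s/2\rfloor}$ elements recovers $\Sigma_s$ exactly. Then it has a nonempty subfamily of nonzero vectors, each with at least $n/q$ zero entries, whose penalty $\mathrm R_0$ satisfies*

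$$\mathrm R_0(x')\ge\mathrm R_0(x)\qquad\text{whenever }|\operatorname{supp}x|\le s/2\text{ and }\mathbf Kx'=\mathbf Kx .\tag{IV.1}$$

*Proof:* Draw $\lfloor s/2\rfloor$ coordinates independently and uniformly. A vector with fewer than $n/q$ zero entries vanishes on all of them with probability less than $q^{-\lfloor s/2\rfloor}$. So there is a set $I$ with $|I|\le s/2$ such that every frame element vanishing on $I$ has at least $n/q$ zero entries. Let $\mathrm R_0$ be the penalty of the nonzero elements vanishing on $I$.

Choose $v$ supported in $I$ and not orthogonal to any other nonzero frame element. For any fixed $x$ and small $t>0$,

$$\mathrm R(v+tx)+\mathrm R(-v+tx)=2\mathrm R(v)+2t\,\mathrm R_0(x).$$

In the situation of (IV.1), the vectors $\pm v+tx$ are $s$-sparse. Exact recovery therefore gives (IV.1), with strict inequality if $x'\ne x$. As $\operatorname{Ker}(\mathbf K)\ne\{0\}$, the subfamily is nonempty. ∎

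Let $S$ contain each coordinate independently with probability $\rho$. Given $S$, let $x$ have independent standard normal entries on $S$ and zeros elsewhere. Then $z:=\mathbf Px$ is conditionally Gaussian with covariance

$$\Gamma_{ij}=\sum_{l\in S}P_{il}P_{jl},\qquad0\le\Gamma\le\mathbf I .$$

Let $\mathcal G$ be the event that $|S|\le s/2$ and

$$\Gamma_{jj}\le2\rho\mu,\quad|\Gamma_{ij}|\le D^{-7}\qquad\text{for all distinct }i,j\notin S .$$

We write $\mathbb E_{\mathcal G}\xi:=\mathbb E[\xi\,1_{\mathcal G}]$.

**Lemma IV.6.** *We have $\mathbb P(\mathcal G^c)\le\rho^2$. On $\mathcal G$ there is a random vector $x'$ with $\mathbf Kx'=\mathbf Kx$ such that, for all $j$ and all $v\in\mathbb R^n$,*

$$\mathbb E_{\mathcal G}|x'_j|\le\rho/3,\tag{IV.2}$$

$$\mathbb E_{\mathcal G}|\langle v,x'\rangle|\le\sqrt{2\rho/\pi}\,\|\mathbf Pv\|+\rho\sqrt q\,\|v\| .\tag{IV.3}$$

*Proof:* Since $\mathbb E|S|=s/4$, we have $\mathbb P(|S|>s/2)\le e^{-s/12}$. For $i,j\notin S$, the entry $\Gamma_{ij}$ equals $\sum_{l\ne i,j}1_S(l)P_{il}P_{jl}$. The mean of this sum is at most $\rho\mu$ if $i=j$, and equals $\rho P_{ij}(1-P_{ii}-P_{jj})$ otherwise. The squares of its coefficients sum to at most $n^{-4/5}$. By Hoeffding's inequality, it deviates from its mean by more than $n^{-1/3}/2$ with probability at most $2\exp(-n^{2/15}/2)$. As $n^{-1/3}\le D^{-7}\le\rho\mu$, a union bound gives $\mathbb P(\mathcal G^c)\le\rho^2$.

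Fix a set $S$ for which $\mathcal G$ occurs, and put $\lambda:=4/\rho$. Define $w_j:=z_j$ for $j\in S$, and

$$w_j:=\lambda^{-1}\exp(-\lambda^2\Gamma_{jj}/2)\sinh(\lambda z_j)\qquad\text{for }j\notin S .$$

Set $r:=w-z$ and

$$x':=z+(\mathbf I-\mathbf P)r=w-\mathbf Pr .$$

Then $\mathbf Kx'=\mathbf Kx$. For $i,j\notin S$, the Gaussian moment generating function and $|\sinh|\le\cosh$ give

$$\mathbb E\big[|w_j|\,\big|\,S\big]\le\rho/4,\qquad\mathbb E[r_ir_j\mid S]=\lambda^{-2}\sinh(\lambda^2\Gamma_{ij})-\Gamma_{ij}.$$

Since $\lambda^2\Gamma_{jj}\le\log q$, the diagonal entries of the latter matrix are at most $q\rho^2/16$. Off the diagonal, use $|\sinh t-t|\le|t|^3$ for $|t|\le1$, together with $\sum_i\Gamma_{ij}^2\le1$. The off-diagonal entries of each row then have absolute sum at most $\lambda^4D^{-7}=2^{16}D^{-3}$. So the matrix has operator norm at most $q\rho^2$, and

$$\mathbb E\big[|\langle v,r\rangle|\,\big|\,S\big]\le\rho\sqrt q\,\|v\| .\tag{IV.4}$$

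Estimate (IV.3) follows from (IV.4), applied to $(\mathbf I-\mathbf P)v$, and from

$$\mathbb E|\langle v,z\rangle|=\sqrt{2/\pi}\ \mathbb E\|(\mathbf Pv)_S\|\le\sqrt{2\rho/\pi}\,\|\mathbf Pv\| .$$

For (IV.2), the event $j\in S$ has probability $\rho$, and always $\Gamma_{jj}\le P_{jj}\le\mu$. Applying (IV.4) to the $j$th column of $\mathbf P$, we obtain

$$\mathbb E_{\mathcal G}|x'_j|\le\rho/4+\rho\sqrt\mu+\rho\sqrt{q\mu}\le\rho/3 .\qquad∎$$

**Lemma IV.7.** *If $a\ne0$ has at least $n/q$ zero entries, then $\mathbb E_{\mathcal G}|\langle a,x'\rangle|<\mathbb E_{\mathcal G}|\langle a,x\rangle|$.*

*Proof:* Write $\tau:=\sqrt{2/\pi}$, $\nu(v):=\mathbb E\|v_S\|$ and $\nu:=\nu(a)$. From $\rho\|a\|^2=\mathbb E\|a_S\|^2\le\|a\|\nu$ we get $\|a\|\le\nu/\rho$. Hence

$$\mathbb E_{\mathcal G}|\langle a,x\rangle|\ge\tau\big(\nu-\|a\|\,\mathbb P(\mathcal G^c)\big)\ge\tau(1-\rho)\nu .\tag{IV.5}$$

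For any $v$, put $\sigma:=\rho\|v\|^2$. Hölder's inequality gives

$$\sigma^3\le\nu(v)^2\,\mathbb E\|v_S\|^4\le\nu(v)^2\big(\sigma^2+\|v\|_\infty^2\sigma\big).$$

Solving the resulting quadratic inequality yields

$$\rho\|v\|^2\le\nu(v)^2+\|v\|_\infty\,\nu(v).\tag{IV.6}$$

Split $a=a^1+a^2+a^3$. The part $a^1$ contains the entries of modulus at most $q^{-5}\nu$, the part $a^3$ those of modulus above $q^5\nu$, and $a^2$ the rest. Put $b:=a^1+a^2$. By (IV.6),

$$\rho\|b\|^2\le2q^5\nu^2,\qquad\sqrt\rho\,\|a^1\|\le\nu(b)+q^{-5}\nu .\tag{IV.7}$$

*Small entries.* The vector $a^1$ has at least $n/q$ zero entries, so Lemma IV.4 gives

$$\sqrt\rho\,\|\mathbf Pa^1\|\le(1-q^{-4})\nu(b)+q^{-5}\nu .$$

*Intermediate entries.* Since $\|a\|\le\nu/\rho$, the vector $a^2$ has at most $q^{10}/\rho^2$ nonzero entries. Gershgorin's theorem and Lemma IV.4 give

$$\|\mathbf Pa^2\|^2\le\big(\mu+D^{-8}q^{10}/\rho^2\big)\|a^2\|^2\le2\mu\|b\|^2 .$$

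By (IV.7), it follows that $\sqrt\rho\,\|\mathbf Pa^2\|\le2q^{-5}\nu$.

*Large entries.* Let $I:=\operatorname{supp}a^3$ and $\pi_0:=\mathbb P(S\cap I=\emptyset)$. Markov's inequality gives $\pi_0\ge1-q^{-5}$. Each event $S\cap I=\{j\}$, $j\in I$, has probability at least $\rho\pi_0$, and $b_S$ is independent of $S\cap I$. Therefore

$$\nu\ge(1-q^{-5})\big(\nu(b)+\rho\|a^3\|_1\big).\tag{IV.8}$$

Now apply (IV.2) to $a^3$ and (IV.3) to $b$. By (IV.7) we have $\rho\sqrt q\,\|b\|\le q^{-5}\nu$. Using $1/3\le\tau(1-q^{-4})$ and then (IV.8), we obtain

$$\begin{aligned}\mathbb E_{\mathcal G}|\langle a,x'\rangle|&\le\tau(1-q^{-4})\big(\nu(b)+\rho\|a^3\|_1\big)+4q^{-5}\nu\\&\le\tau\,\frac{1-q^{-4}}{1-q^{-5}}\,\nu+4q^{-5}\nu .\end{aligned}$$

For large $q$, this is smaller than the lower bound in (IV.5). ∎

To conclude, suppose that a frame with fewer than $q^{\lfloor s/2\rfloor}$ elements recovers $\Sigma_s$ exactly. Lemma IV.5 gives $\mathrm R_0(x')\ge\mathrm R_0(x)$ on $\mathcal G$. Summing Lemma IV.7 over the subfamily gives $\mathbb E_{\mathcal G}\mathrm R_0(x')<\mathbb E_{\mathcal G}\mathrm R_0(x)$, a contradiction. Since $q^{\lfloor s/2\rfloor}\ge\Delta^{cs}$ for small $c$, Theorem IV.2 follows. ∎

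## V. Conclusion

On a finite union of finite dimensional subspaces, ℓ¹-analysis minimization in an operator-adapted frame succeeds whenever any method does. Its noise amplification can be made optimal up to a factor $2+\varepsilon$ for partial isometries, and $4+\varepsilon$ in general after a spectral cutoff. For Gaussian matrices and sparse vectors, in the regime of Corollary IV.3, the redundancy needed to go substantially below the usual sampling rate is a fixed power of the number of supports.

Two questions remain open. The first is whether $\min\{s,n/s\}$ can be replaced by $n/s$ in Theorem IV.2. The second is whether the near-optimal constants of Theorem III.3 can be attained by frames of size polynomial in $k$ and $n$.
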